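\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Exit}{\mathrm{Exit}}

\begin{document}
\title{Sharp failure probabilities for stochastic gradient descent under a local \L{}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) with noise that scales with the loss, started at the center of a ball on which Chatterjee's local \L{}ojasiewicz condition holds. An and Lu proved convergence with high probability when, in addition, the initial loss is small and the loss is bounded below near the boundary. We remove both requirements and determine the worst-case probability of leaving the ball up to a universal constant, uniformly in all parameters. The noise may have infinite variance. For sub-Gaussian noise we show that this probability is exponentially small in the inverse step size, and we find the exact worst-case exponent. The results apply to mini-batch training of deep networks of fixed width.
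\end{abstract}

\section{Introduction}
Training a machine learning model usually means minimizing a non-negative, non-convex loss $F(\theta)=\E[f(\theta;\xi)]$ over $\theta\in\R^d$, where $\xi$ is a random sample. Stochastic gradient descent (SGD) with step size $\eta$ does so through the iteration
\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k-\eta\big(\nabla F(\theta_k)+Z_k\big),
\end{equation}
in which the centered noise $Z_k$ is typically the sampling error $\nabla f(\theta_k;\xi_k)-\nabla F(\theta_k)$.

When the Polyak--\L{}ojasiewicz inequality $|\nabla F|^2\ge\alpha F$ holds on the whole space and the noise vanishes with the loss, SGD converges linearly \cite{BBM,Woj}. For neural networks the inequality can usually be verified only on a ball around the initialization $\theta_0$. The main question is then whether the iterates remain in that ball.

For gradient descent, Chatterjee \cite{Cha} gave a simple answer. Let $R$ be the radius of the ball and put
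\[
\ell:=2\sqrt{F(\theta_0)/\alpha}.
\]
If $\ell<R$, then gradient descent with small steps stays in the ball and converges to a zero of $F$. He verified this condition for a class of deep networks of fixed width and asked for an analogue for SGD. An and Lu \cite[Theorem 3.1]{AL} obtained one for noise of variance at most $\sigma F$, under two more hypotheses: $F$ is bounded away from zero near the boundary of the ball, and $F(\theta_0)$ is small in terms of the step size and the confidence level. Lugosi and Nualart \cite{LN} treated a diffusion model of SGD. Their bound on the failure probability tends to $\ell/R$ as $\eta\to0$, and they conjectured that the limit can be improved to zero.

In this work we show that Chatterjee's condition needs no strengthening, and we compute the probability of failure. If $\nabla F$ is $L$-Lipschitz and $\eta\le 1/(4L)$, the largest possible probability that SGD ever leaves the ball is, up to universal constants,
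\[
\min\Big\{1,\ \frac{\eta L\sigma}{\alpha}\cdot\frac{F(\theta_0)}{\alpha R^2-4F(\theta_0)}\Big\}.
\]
The last denominator is the slack in Chatterjee's inequality. This is the case $p=2$ of Theorems \ref{thm:main} and \ref{thm:lower}, which cover noise with a $p$-th moment for every $p\in[1,2]$. For sub-Gaussian noise, Theorems \ref{thm:light} and \ref{thm:lightlower} show that the worst case on the exponential scale is
\[
\Big(\frac{2\ell}{R+\ell}\Big)^{(4+o(1))/(\eta\sigma)},\qquad \eta\to0 .
\]
Trajectories that do not leave the ball converge linearly to a global minimizer. Appendix \ref{app:nn} applies these results to Chatterjee's networks.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $B(\theta,r)$ for a closed ball. We translate coordinates so that $\theta_0=0$, set $B=B(\theta_0,R)$, and let $\Exit$ be the event that $\theta_k\notin B$ for some $k$. The iterates are adapted to a filtration $(\mathcal F_k)$, and $\E_k=\E[\,\cdot\,|\mathcal F_k]$. The letters $c,C$ without subscripts denote positive universal constants, which may change from line to line.

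\section{Preliminaries}
Let $F:\R^d\to[0,\infty)$ be continuously differentiable. We exclude the trivial case $F(\theta_0)=0$.

\begin{assumption}[local \L{}ojasiewicz condition \cite{Cha}]\label{a:PL}
For some $\alpha,R>0$, we have $|\nabla F|^2\ge\alpha F$ on $B$ and $4F(\theta_0)<\alpha R^2$, that is, $\ell<R$.
\end{assumption}

\begin{assumption}[smoothness]\label{a:smooth}
On $B$, the gradient $\nabla F$ is $L$-Lipschitz and $|\nabla F|^2\le 2LF$.
\end{assumption}

Both parts of Assumption \ref{a:smooth} follow from the standing hypotheses of \cite{AL}, with $L=C_L$; see Lemma 2.1 there. They hold for some $L$ whenever $\nabla F$ is locally Lipschitz. The constant $4$ in Assumption \ref{a:PL} cannot be lowered, because $F(x)=\alpha(\ell-x)^2/4$ has no zero in $B$ when $\ell>R$.

It is convenient to measure the loss in units of length. Set
\[
\kappa=\frac{2L}{\alpha}\ge1,\qquad h=\frac{\eta\alpha}{2},\qquad
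U(\theta)=\begin{cases}2\sqrt{F(\theta)/\alpha},&\theta\in B,\\ 0,&\theta\notin B,\end{cases}
\]
so that $\kappa h=\eta L$ and $U(\theta_0)=\ell$. At points of $B$ where $F>0$, let $a=\nabla F/\sqrt{\alpha F}$ be the gradient of $2\sqrt{F/\alpha}$. Then
\begin{equation}\label{abound}
1\le|a|^2\le\kappa,\qquad \eta\nabla F=hUa .
\end{equation}
At zeros of $F$ we put $a=0$. For every $\theta\in B$ and every $v\in\R^d$,
\begin{equation}\label{descent}
U(\theta+v)^2\le U(\theta)^2+2U(\theta)\,a(\theta)\cdot v+\kappa|v|^2\le\big(U(\theta)+\sqrt\kappa\,|v|\big)^2 .
\end{equation}
For $\theta+v\in B$ this is the usual descent lemma. For $\theta+v\notin B$ it holds because the middle expression is non-negative.

Applied directly, \eqref{descent} loses a fraction of order $\eta L$ of the progress made in each step. We cannot afford this loss when $\ell$ is close to $R$. The next lemma avoids it, and its proof is given in Appendix \ref{app:lemma}.

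\begin{lem}\label{lem:step}
Let Assumptions \ref{a:PL} and \ref{a:smooth} hold and let $\eta L\le1/4$. Suppose that $u=U(\theta)>0$ and $|\theta|+\frac34u\le R$. For $\zeta\in\R^d$ put $a=a(\theta)$, $z=\sqrt\kappa|\zeta|$ and $\theta'=\theta-\eta\nabla F(\theta)+\zeta$. Then for every $b\in\R^d$ with $|b|\le1$,
\begin{equation}\label{step}
U(\theta')+b\cdot(\theta'-\theta)\le u+(a+b)\cdot\zeta-\frac{hu}{2}|a+b|^2+\min\Big\{\frac{16z^2}{u},\,4z\Big\}.
\end{equation}
\end{lem}

The same vector $a+b$ appears in the noise term and in the dissipation term. This is what will allow the dissipation to absorb the fluctuations.

\subsection*{Stochastic gradients}
We use two versions of the machine learning noise of Wojtowytsch \cite{Woj}. Both are imposed only on the event $\{\theta_k\in B\}$.

\begin{assumption}[$p$-th moment]\label{a:moment}
For some $p\in[1,2]$ and $\sigma>0$, we have $\E_kZ_k=0$ and $\E_k|Z_k|^p\le(\sigma F(\theta_k))^{p/2}$.
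\end{assumption}

The case $p=2$ is the noise model of \cite{AL}. The effective strength of the noise is
\begin{equation}\label{epsdef}
\eps:=\frac{2}{\eta\alpha}\Big(\frac{\eta^2L\sigma}{2}\Big)^{p/2}.
\end{equation}
It is proportional to $\eta^{p-1}$, and it equals $\eta L\sigma/\alpha$ when $p=2$.

\begin{assumption}[light tails]\label{a:light}
There are $0<\sigma\le\bar\sigma$ such that $Z_k=0$ if $F(\theta_k)=0$, and otherwise
\[
\E_k\, e^{v\cdot Z_k}\le e^{\sigma F(\theta_k)|v|^2/2}\quad\text{for all }v\in\R^d,\qquad
\E_k\, e^{|Z_k|^2/(\bar\sigma F(\theta_k))}\le e .
\]
\end{assumption}

By Hoeffding's lemma, centered noise with $|Z_k|^2\le\sigma F(\theta_k)$ satisfies this with $\bar\sigma=\sigma$. That case includes mini-batch sampling for least squares losses. Centered Gaussian noise with covariance $\sigma F(\theta_k)I$ satisfies it with $\bar\sigma=4d\sigma$. Assumption \ref{a:light} implies Assumption \ref{a:moment} with $p=2$ and with $\bar\sigma$ in place of $\sigma$.

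We will need three classical inequalities. For $p\in[1,2]$ and vectors $w,x$ in a Euclidean space,
\begin{equation}\label{pineq}
|w+x|^p\le|w|^p+p|w|^{p-2}w\cdot x+2^{2-p}|x|^p,
\end{equation}
where the linear term is zero if $w=0$. For $p=1$ this follows from the triangle inequality. For $p>1$ it holds because $w\mapsto|w|^{p-2}w$ is $(p-1)$-H\"older with constant $2^{2-p}$. Together with Doob's inequality, \eqref{pineq} gives the maximal form of the von Bahr--Esseen inequality \cite{vBE}: for vector martingale differences $Y_j$ and $t>0$,
\begin{equation}\label{vbe}
\Pr\Big(\sup_k\Big|\sum_{j<k}Y_j\Big|>t\Big)\le\frac{2}{t^p}\sum_j\E|Y_j|^p .
\end{equation}
The Dubins--Savage inequality \cite{DS} states that for real square integrable martingale differences $Y_j$ and $s,t>0$,
\begin{equation}\label{ds}
\Pr\Big(\sup_k\sum_{j<k}\big(Y_j-s\,\E_jY_j^2\big)>t\Big)\le\frac1{1+st}.
\end{equation}

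\subsection*{Comparison with earlier convergence results}
\begin{itemize}
\item \cite{AL}: This work assumes $F\ge M_0>0$ on an annulus. Its failure bound contains a term of order $F(\theta_0)/(M_0\eta\alpha)$, which grows as the step size decreases. Its application to networks restricts the parameters to a subset of the ball.
\item \cite{LN,LZB}: These works need no annulus condition. In \cite{LN} the failure bound tends to $\ell/R$ as $\eta\to0$. In \cite{LZB} the required radius is inversely proportional to the failure probability. Thus high confidence needs $R\gg\ell$ in both.
\item \cite{OS,LDBDM}: SGD is shown to stay in a ball under further structure, namely conditions on the Jacobian of a least squares model in \cite{OS}, and an aiming condition, which permits larger steps, in \cite{LDBDM}.
\item \cite{KK}: For $C^2$ losses, Kassing and Kruse find the optimal asymptotic rate, for a larger range of steps, once SGD has entered a sufficiently small neighborhood of a minimizer. We do not improve that rate. Our results concern the probability of getting from a given initialization to a minimizer.
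\item \cite{Woj,GPP}: Under a global Polyak--\L{}ojasiewicz inequality, \cite{Woj} gives the contraction factor that appears below for $p=2$, and \cite{GPP} gives high-probability bounds on the loss. No exit problem arises in that setting.
\end{itemize}
Several ingredients of our proofs are borrowed. Adding $\sqrt F$ to the distance travelled is the classical \L{}ojasiewicz trapping argument, used for gradient descent in \cite{OS,Cha}. Analyses of unclipped SGD through $p$-th moments appear in \cite{WGZSE,FHL}. Mori et al.\ \cite{MZLU} observed in a diffusion model that noise proportional to the loss makes $\log F$ the effective potential and produces power-law escape rates. Concentration of the logarithm of the misfit is also suggested in \cite{OS}. To our knowledge, the matching upper and lower bounds below are new.

\section{Main results}
We begin with the result that uses only a moment of the noise.

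\begin{thm}\label{thm:main}
Let Assumptions \ref{a:PL}, \ref{a:smooth} and \ref{a:moment} hold, and suppose that $\eta L\le1/4$ and $\eps\le1/4$. Then
\begin{equation}\label{mainbound}
\Pr(\Exit)\le C\,\eps\,\Big(\frac{4F(\theta_0)}{\alpha R^2-4F(\theta_0)}\Big)^{p/2},
\end{equation}
where $C$ is a universal constant. Almost surely on the complement of $\Exit$, the iterates converge to a point $\theta_*\in B$ with $F(\theta_*)=0$, and
\[
\beta^kF(\theta_k)\to0,\qquad \beta^k|\theta_k-\theta_*|^2\to0\qquad\text{for every }\beta\in[1,\rho^{-1}),
\]
where
\[
\rho=\Big[\big(1-\eta\alpha+\tfrac12\eta^2L\alpha\big)^{p/2}+2^{1-p}\eps\eta\alpha\Big]^{2/p}<1 .
\]
\end{thm}

For $p=2$ the step size condition reads $\eta\le\frac1{4L}\min\{1,\alpha/\sigma\}$, and $\rho=1-\eta\alpha+\frac12\eta^2L(\alpha+\sigma)$. Since $\alpha\le2L$, every step size allowed in \cite[Theorem 3.1]{AL} is allowed here, and $\rho$ is at most the factor obtained there. We recover that theorem, without its annulus condition, by using the ball of radius $R-1$ and taking $F(\theta_0)$ small. Moreover, for every $p>1$ and every fixed initialization satisfying Assumption \ref{a:PL}, the failure probability is $O(\eta^{p-1})$ as $\eta\to0$.

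\begin{proof}
Put
\begin{equation}\label{scales}
\Delta=R-\ell,\qquad z_*=\sqrt{R\Delta},\qquad \delta=\eps\,(\ell/z_*)^p .
\end{equation}
The fraction in \eqref{mainbound} equals $\ell^2/(R^2-\ell^2)$, and $z_*^2\le R^2-\ell^2\le2z_*^2$. So \eqref{mainbound} is equivalent to $\Pr(\Exit)\le C\delta$. The argument has four steps.
\begin{enumerate}
\item[(1)] The $p$-th moment of $U$ contracts while the iterates are in $B$. This gives the convergence statement.
\item[(2)] We smooth the distance $|\theta|$ near the center. When $\Delta$ is small the smoothing error is too large at the start, so for an initial period we compare SGD with gradient descent.
\item[(3)] Lemma \ref{lem:step} shows that SGD stays in $B$ if four explicit random variables are small.
\item[(4)] They are all small outside an event of probability $C\delta$.
\end{enumerate}

\emph{Step 1: contraction.} Let $\tau$ be any stopping time such that $\theta_k\in B$ for $k<\tau$, and define
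\[
u_k=U(\theta_k)\one_{k<\tau},\qquad a_k=a(\theta_k)\one_{k<\tau},\qquad \zeta_k=-\eta Z_k\one_{k<\tau},\qquad z_k=\sqrt\kappa|\zeta_k| .
\]
Assumption \ref{a:moment} and \eqref{epsdef} give
\begin{equation}\label{zmoment}
\E_k\zeta_k=0,\qquad \E_kz_k^p\le\eps h\,u_k^p .
\end{equation}
In particular, if $k<\tau$ and $u_k=0$, then $\theta_{k+1}=\theta_k$ almost surely. Completing the square in \eqref{descent}, we get $u_{k+1}\le|w_k+(\sqrt\kappa\,\zeta_k,0)|$, where
\[
w_k=u_k\Big((\kappa^{-1/2}-h\kappa^{1/2})a_k,\ \sqrt{1-|a_k|^2/\kappa}\Big)\in\R^{d+1}.
\]
By \eqref{abound}, $|w_k|^2=u_k^2\big(1-(2h-\kappa h^2)|a_k|^2\big)\le u_k^2(1-2h+\kappa h^2)$. Hence \eqref{pineq} and \eqref{zmoment} yield $\E_ku_{k+1}^p\le\rho^{p/2}u_k^p$, and
\[
\rho^{p/2}=(1-2h+\kappa h^2)^{p/2}+2^{2-p}\eps h\le1-\tfrac78h+\tfrac12h=1-\tfrac38h .
\]
Thus $\E u_k^p\le\rho^{pk/2}\ell^p$. Using Jensen's inequality and summing geometric series, we obtain
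\begin{equation}\label{sums}
h\sum_k\E u_k^s\le C\ell^s\quad(\tfrac12\le s\le p),\qquad
h\sum_k\|u_k\|_{L^p}\le C\ell,\qquad
\sum_k\E z_k^p\le C\eps\ell^p .
\end{equation}

Now let $\tau$ be the first exit time from $B$. For $\beta\in(1,\rho^{-1})$ the series $\sum_k\beta^{pk/2}(u_k^p+z_k^p)$ has finite expectation, so $\beta^{k/2}(u_k+z_k)\to0$ almost surely. Outside $\Exit$ we have $F(\theta_k)=\alpha u_k^2/4$ and $|\theta_{k+1}-\theta_k|\le u_k+z_k$. The convergence statement follows.

For the rest of the proof we may assume $\delta\le1$. We use the notation above with
\[
\tau=\inf\{k:\ |\theta_k|+\tfrac34U(\theta_k)>R\}.
\]
Since $\Exit\subset\{\tau<\infty\}$, it suffices to bound $\Pr(\tau<\infty)$.

\emph{Step 2: the smoothed distance and the initial period.} Let $r_0=R/(24\kappa)$, and define
\[
N(\theta)=|\theta|\quad\text{if }|\theta|\ge r_0,\qquad N(\theta)=\frac{|\theta|^2+r_0^2}{2r_0}\quad\text{if }|\theta|\le r_0 .
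\]
Then $N$ is convex, $N(\theta)\ge|\theta|$, $|\nabla N|\le1$, and $\nabla N$ is $r_0^{-1}$-Lipschitz.

If $R\ge2\ell$, set $K=0$. If $R<2\ell$, set $K=\lfloor1/(4\eta L)\rfloor$, so that $\frac18\le K\eta L\le\frac14$, and let $\bar\theta_k$ be gradient descent from $\theta_0$ with step $\eta$. Lemma \ref{lem:step} with $\zeta=0$ and $b=-a/|a|$ gives, by induction,
\[
|\bar\theta_k|+U(\bar\theta_k)\le\ell\qquad\text{for all }k .
\]
The gradients $g_k=\nabla F(\bar\theta_k)$ satisfy $|g_{k+1}-g_k|\le\eta L|g_k|$. Hence $|g_k-g_0|\le(e^{1/4}-1)|g_0|\le|g_0|/3$ for $k\le K$. Also $\ell/\kappa\le|g_0|/L\le\ell$ by \eqref{abound}. It follows that $|\bar\theta_k|\le\frac43K\eta|g_0|\le\ell/3$ for $k\le K$, and therefore
\begin{equation}\label{gd}
|\bar\theta_k|+\tfrac34U(\bar\theta_k)\le\tfrac56\ell\quad(k\le K),\qquad
|\bar\theta_K|\ge\tfrac23K\eta|g_0|\ge\frac{\ell}{12\kappa}\ge r_0 .
\end{equation}

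In both cases we define $\mathcal F_j$-measurable vectors
\[
b_j=\begin{cases}\bar\theta_K/|\bar\theta_K|,&j<K,\\ \nabla N\big(\theta_j-\eta\nabla F(\theta_j)\big),&j\ge K,\end{cases}
\qquad v_j=a_j+b_j .
\]
They satisfy $|b_j|\le1$ and $|v_j|\le2\sqrt\kappa$. Put $q_j=\min\{16z_j^2/u_j,4z_j\}$, with $q_j=0$ if $u_j=0$, and
\[
X_k=\sum_{j<k}\Big(v_j\cdot\zeta_j-\frac{hu_j}{2}|v_j|^2\Big),\quad
Q=\sum_jq_j,\quad
M=\sqrt\kappa\,\sup_k\Big|\sum_{j<k}\zeta_j\Big|,\quad
S=\sum_jz_j^2 .
\]

\emph{Step 3: trapping.} We claim that $\tau=\infty$ almost surely on the event
\begin{equation}\label{good}
\sup_kX_k\le\frac\Delta4,\qquad Q\le\frac\Delta4,\qquad M\le\frac{z_*}{24},\qquad S\le\frac{z_*^2}{48}.
\end{equation}
We first show that on this event $\tau>K$ and
\begin{equation}\label{switch}
N(\theta_K)\le\sum_{j<K}b_j\cdot(\theta_{j+1}-\theta_j)+\frac{\Delta}{12}.
\end{equation}
If $R\ge2\ell$, this holds because $\tau>0$ and $N(0)\le R/48\le\Delta/24$. Suppose that $R<2\ell$. For $k\le\min\{K,\tau\}$, the discrete Gronwall inequality gives
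\[
\sqrt\kappa\,|\theta_k-\bar\theta_k|\le(1+\eta L)^KM\le\frac{z_*}{12}\le\frac R{12}.
\]
By \eqref{descent} and \eqref{gd}, for these $k$ we have $|\theta_k|+\frac34U(\theta_k)\le\frac56\ell+\frac7{48}R<R$. Hence $\tau>K$. Since $|\bar\theta_K|\ge r_0$, we have $\nabla N(\bar\theta_K)=b_0$ and $N(\bar\theta_K)=b_0\cdot\bar\theta_K$. Consequently
\[
N(\theta_K)\le b_0\cdot\theta_K+\frac{|\theta_K-\bar\theta_K|^2}{2r_0}\le b_0\cdot\theta_K+\frac{z_*^2}{12R},
\]
which is \eqref{switch}.

Next let $K\le j<\tau$ and $y_j=\theta_j-\eta\nabla F(\theta_j)$. Smoothness and then convexity of $N$ give
\begin{equation}\label{Nstep}
N(\theta_{j+1})\le N(y_j)+b_j\cdot\zeta_j+\frac{|\zeta_j|^2}{2r_0}\le N(\theta_j)+b_j\cdot(\theta_{j+1}-\theta_j)+\frac{12z_j^2}{R}.
\end{equation}
Suppose that $\tau<\infty$. We sum \eqref{step} with $b=b_j$ over $j<\tau$, noting that steps with $u_j=0$ contribute nothing. Combining the result with \eqref{switch} and \eqref{Nstep}, we find
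\[
|\theta_\tau|+U(\theta_\tau)\le N(\theta_\tau)+U(\theta_\tau)\le\ell+X_\tau+Q+\frac{12S}{R}+\frac\Delta{12}\le\ell+\frac56\Delta<R .
\]
This contradicts the definition of $\tau$ and proves the claim.

\emph{Step 4: the probability of \eqref{good}.} By \eqref{vbe}, \eqref{sums} and the inequality $S^{p/2}\le\sum_jz_j^p$, the conditions on $M$ and $S$ fail with probability at most $C\eps\ell^p/z_*^p=C\delta$. For $X$ and $Q$ we separate two cases.

Suppose first that $R\ge2\ell$, so that $z_*\le\sqrt2\,\Delta$. We have $X_k\le\sum_{j<k}v_j\cdot\zeta_j$ and $|v_j\cdot\zeta_j|\le2z_j$. Thus \eqref{vbe} and \eqref{sums} give $\Pr(\sup_kX_k>\Delta/4)\le C\delta$. Since $q_j\le4z_j$, the same argument shows that the partial sums of $q_j-\E_jq_j$ exceed $\Delta/8$ with probability at most $C\delta$. Also $q_j\le16u_j(z_j/u_j)^p$, so $\E_jq_j\le16\eps hu_j$. By \eqref{sums} and Minkowski's inequality, $\|\sum_j\E_jq_j\|_{L^p}\le C\eps\ell$. This sum therefore exceeds $\Delta/8$ with probability at most $C(\eps\ell/\Delta)^p\le C\delta$. Hence $\Pr(Q>\Delta/4)\le C\delta$.

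Suppose now that $R<2\ell$. Using $q_j\le16z_j^2/u_j$, \eqref{zmoment} and \eqref{sums}, we get
\[
\E Q^{p/2}\le\sum_j\E q_j^{p/2}\le16\eps h\sum_j\E u_j^{p/2}\le C\eps\ell^{p/2}.
\]
Hence $\Pr(Q>\Delta/4)\le C\eps(\ell/\Delta)^{p/2}\le C\delta$.

To bound $X$ in this case we need its negative drift. Let $\zeta_j'=\zeta_j\one_{z_j\le z_*}$ and $m_j=\E_j\zeta_j'$. The definition of $\tau$ gives $u_j\le\frac43R\le3\ell$, and we have $z_*^2\le2\ell\Delta$. Since $|\zeta_j|\le z_j$, \eqref{zmoment} implies
\[
|m_j|\le z_*^{1-p}\eps hu_j^p\le\frac{3\delta z_*}{\ell}\,hu_j,\qquad
\E_j|\zeta_j'|^2\le z_*^{2-p}\eps hu_j^p\le6\delta\Delta\,hu_j .
\]
For the martingale differences $Y_j=v_j\cdot(\zeta_j'-m_j)$ and for the bias, it follows that
\[
\E_jY_j^2\le6\delta\Delta\,hu_j|v_j|^2,\qquad
v_j\cdot m_j\le\frac{hu_j}{4}|v_j|^2+\frac{18\delta^2\Delta}{\ell}\,hu_j .
\]
When $S\le z_*^2/48$, we have $\zeta_j'=\zeta_j$ for all $j$, and so
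\[
X_k\le\sum_{j<k}\Big(Y_j-\frac{\E_jY_j^2}{24\delta\Delta}\Big)+\frac{18\delta^2\Delta}{\ell}\,h\sum_ju_j .
\]
By \eqref{ds}, the first term ever exceeds $\Delta/8$ with probability at most $192\delta$. By \eqref{sums} and Markov's inequality, the second does so with probability at most $C\delta^2\le C\delta$. In both cases, \eqref{good} thus fails with probability at most $C\delta$.
\end{proof}

We will see that \eqref{mainbound} is attained through a single large jump of the noise. When such jumps are rare enough, the failure probability becomes exponentially small.

\begin{thm}\label{thm:light}
Let Assumptions \ref{a:PL}, \ref{a:smooth} and \ref{a:light} hold. If $\gamma\in(0,\frac14]$ and
\begin{equation}\label{lightstep}
\eta\le\frac{\gamma^3\min\{\alpha,\sigma\}}{8L\bar\sigma},
\end{equation}
then
\begin{equation}\label{lightbound}
\Pr(\Exit)\le\Big(\frac{2\ell}{\ell+(1-2\gamma)R}\Big)^{4(1-2\gamma)/(\eta\sigma)} .
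\end{equation}
In particular,
\[
\limsup_{\eta\to0}\ \eta\log\Pr(\Exit)\le-\frac4\sigma\log\frac{R+\ell}{2\ell}<0 .
\]
Outside $\Exit$, the convergence statement of Theorem \ref{thm:main} holds with $p=2$ and with $\bar\sigma$ in place of $\sigma$.
\end{thm}

\begin{proof}
Condition \eqref{lightstep} implies the step size conditions of Theorem \ref{thm:main}, so only \eqref{lightbound} needs proof. We may assume $\ell<(1-2\gamma)R$. Define
\[
D(\theta)=(1-\gamma)\Big(R-\sqrt{|\theta|^2+\gamma^2R^2}\Big),\qquad \Omega=\{U<D\}\subset B .
\]
Then $|\nabla D|\le1-\gamma$, the gradient of $D$ is $(\gamma R)^{-1}$-Lipschitz, and $D(0)\ge(1-2\gamma)R$. In particular $\theta_0\in\Omega$. Let $T=U/(U+D)$ on $\Omega$ and $T=1/2$ elsewhere. Note that $T\le U/(U+D)$ wherever $D>0$. We will show that a high power of $T$ is a supermartingale.

Fix $\theta\in\Omega$ with $u=U(\theta)>0$, and put
\[
t=T(\theta)<\tfrac12,\qquad a=a(\theta),\qquad b=\nabla D(\theta),\qquad n=(1-t)a-tb .
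\]
Since $|b|\le(1-\gamma)|a|$, we have
\begin{equation}\label{hj}
\begin{gathered}
n\cdot a\ge(1-2t+t\gamma)|a|^2\ge\tfrac\gamma2|a|^2,\\
n\cdot a-|n|^2=t\,n\cdot(a+b)\ge t\big(|a|-|b|\big)\big((1-t)|a|+t|b|\big)\ge0 .
\end{gathered}
\end{equation}
We claim that for every $v\in\R^d$, with $s=\sqrt\kappa|v|/u$,
\begin{equation}\label{Tstep}
T(\theta+v)\le t\exp\Big(\frac{n\cdot v}{u}+\frac{s^2}{\gamma}\Big).
\end{equation}
Suppose that $s>1/2$. If $|v|<D(\theta)$, then \eqref{descent} gives
\[
T(\theta+v)\le\frac{u(1+s)}{u(1+s)+D(\theta)-|v|}\le t(1+s).
\]
If $|v|\ge D(\theta)$, the bound $T(\theta+v)\le t(1+s)$ still holds, because $t(1+s)\ge1$. Now \eqref{Tstep} follows from $s\le-s+4s^2$ and $|n\cdot v|/u\le s$.

Suppose instead that $s\le1/2$. Then $|v|<D(\theta)$, so $D(\theta+v)>0$. By \eqref{descent} and $u<R$,
\[
U(\theta+v)\le u+a\cdot v+\frac{us^2}{2\gamma},\qquad D(\theta+v)\ge D(\theta)+b\cdot v-\frac{us^2}{2\gamma}.
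\]
The ratio $U/(U+D)$ increases with $U$. With $x=t(a+b)\cdot v/u$, which satisfies $|x|\le s$, we therefore get
\[
T(\theta+v)\le t\,\frac{1+a\cdot v/u+s^2/(2\gamma)}{1+x}\le t\exp\Big(\frac{a\cdot v}{u}+\frac{s^2}{2\gamma}-x+x^2\Big).
\]
This proves \eqref{Tstep}.

Take $\theta=\theta_k$ and $v=-hua-\eta Z_k$, so that $s^2\le2h\eta L|a|^2+\eta^2L|Z_k|^2/F(\theta_k)$. Let
\[
m=\frac{4(1-\gamma)^2}{\eta\sigma},\qquad \lambda=\frac{m\eta^2L\bar\sigma}{\gamma^2}.
\]
Condition \eqref{lightstep} gives $\lambda\le1$, $\gamma\lambda\le mh\gamma^2/4$ and $2\eta L/\gamma\le\gamma^2/4$. H\"older's inequality with exponents $1/(1-\gamma)$ and $1/\gamma$, followed by Assumption \ref{a:light} and Jensen's inequality, yields
\[
\E_k\exp\Big(-\frac{m\eta\,n\cdot Z_k}{u}+\frac{m\eta^2L|Z_k|^2}{\gamma F(\theta_k)}\Big)\le\exp\big(mh(1-\gamma)|n|^2+\gamma\lambda\big).
\]
Using \eqref{Tstep}, $|a|\ge1$ and \eqref{hj}, we conclude that
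\[
\E_kT(\theta_{k+1})^m\le t^m\exp\Big(mh\Big[-n\cdot a+(1-\gamma)|n|^2+\frac{\gamma^2}{2}|a|^2\Big]\Big)\le t^m .
\]
If $\theta_k\in\Omega$ and $U(\theta_k)=0$, the iterate does not move. Hence $T(\theta_k)^m$, stopped on leaving $\Omega$, is a non-negative supermartingale. It reaches the value $2^{-m}$ on $\Exit$. Therefore $\Pr(\Exit)\le(2T(\theta_0))^m$, which implies \eqref{lightbound}.
\end{proof}

\begin{rem}
The same function gives the limit conjectured by Lugosi and Nualart \cite{LN} for their diffusion $d\theta=-\nabla F\,dt+\sqrt\eta\,\Sigma(\theta)^{1/2}dW$, where $F\in C^2$ and $\operatorname{tr}\Sigma\le\sigma F$ on $B$. Inside $B$ the process $\log F(\theta)$ has bounded drift and diffusion coefficients, so $F$ does not vanish before the exit time. On $\Omega\cap\{F>0\}$, \eqref{Tstep} shows that $\nabla\log T=n/u$ and $\nabla^2\log T\preceq2\kappa(\gamma u^2)^{-1}I$. The generator applied to $T^m$ is therefore at most
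\[
\frac{\alpha m}{2}\,T^m\Big[-n\cdot a+(1-\gamma)^2|n|^2+\frac{\eta L\sigma}{\alpha\gamma}\Big].
\]
Under \eqref{lightstep} with $\bar\sigma=\sigma$, this is non-positive by \eqref{hj}. So \eqref{lightbound} holds for the diffusion too.
\end{rem}

\section{Escape with matching probability}
One may ask whether the two bounds lose anything. We show by planar examples that they do not. The first example matches \eqref{mainbound} for every admissible choice of the parameters.

\begin{thm}\label{thm:lower}
Let $p\in[1,2]$, $\sigma>0$, $0<\alpha\le2L$, $0<\ell<R$ and $0<\eta\le1/(4L)$. There are smooth functions $f(\cdot\,;\xi)$ on $\R^2$, with $\xi$ taking at most three values, such that $F=\E f(\cdot\,;\xi)$ and SGD with independent samples satisfy Assumptions \ref{a:PL}, \ref{a:smooth} and \ref{a:moment} with $F(\theta_0)=\alpha\ell^2/4$, and
\[
\Pr(\Exit)\ge c\min\Big\{1,\ \eps\Big(\frac{4F(\theta_0)}{\alpha R^2-4F(\theta_0)}\Big)^{p/2}\Big\}.
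\]
\end{thm}

\begin{proof}
We keep the notation \eqref{scales} and set $H=10z_*/\sqrt\kappa$. Define
\[
F=\frac\alpha4u^2,\qquad u(x,y)=\ell-x+\psi(y),\qquad
\psi(y)=\begin{cases}\Delta\big(1-\cos(\pi y/H)\big),&\kappa\ge2,\\0,&\kappa<2.\end{cases}
\]
Since $|\nabla F|^2=\alpha F(1+\psi'^2)$, Assumption \ref{a:PL} holds. Both parts of Assumption \ref{a:smooth} follow once $1+\psi'^2+|u\psi''|\le\kappa$ on $B$. This is clear if $\kappa<2$. If $\kappa\ge2$, then $|u|\le3R$ on $B$, and the left side is at most $1+4\pi^2R\Delta/H^2\le1+\kappa/2\le\kappa$.

Take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,\ell/2]$ and is supported in $[-\ell,2\ell/3]$. Take a smooth $\omega$ supported in $[-1,1]$ with $\omega(0)=0$, $\omega'(0)=1$ and $|\omega'|\le1$. For sufficiently small $t\in(0,H)$, the function
\[
G(x,y)=\frac H\eta\,\chi(x)\,t\,\omega(y/t)
\]
satisfies $|\nabla G|\le2H/\eta$. Let $f(\cdot\,;\xi)=F+\xi G$, where $\xi=\pm1$ with probability $q/2$ each, $\xi=0$ otherwise, and $q=\min\{1,h\delta/3600\}$. On the support of $G$ we have $u\ge\ell/3$, and hence
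\[
\E|\xi\nabla G|^p\le\frac{h\delta}{60^p}\Big(\frac{2H}{\eta}\Big)^p=\Big(\frac{\sigma\alpha\ell^2}{36}\Big)^{p/2}\le(\sigma F)^{p/2}.
\]
Thus Assumption \ref{a:moment} holds.

Suppose that the first nonzero sample occurs at a time $k\le1/(2h)$. This event has probability at least $1-e^{-\delta/7200}\ge c\min\{1,\delta\}$. On it, $\theta_k=(x_k,0)$ with $x_k=\ell(1-(1-h)^k)\in[0,\ell/2]$, so $\theta_{k+1}$ lies on one of the lines $y=\pm H$. Both $\nabla G$ and $\partial_yF$ vanish on these lines. The iterates therefore stay on the line and converge to $(\ell+\psi(H),\pm H)$. This point is outside $B$. Indeed, for $\kappa\ge2$ its first coordinate is $R+\Delta$, and for $\kappa<2$ its squared norm is at least $\ell^2+50R\Delta>R^2$.
\end{proof}

\begin{rem}
For $\kappa\ge2$ the escape can be made a failure of training. In the definition of $u$, replace $x$ by a smooth function that equals $x$ for $x\le R$ and never exceeds $R+\Delta/2$. Nothing changes in $B$, but after the jump $F(\theta_k)\ge\alpha\Delta^2/16$ at all later times. Note also that for $p=1$ the quantity $\eps$ does not depend on $\eta$. So a first moment bound alone cannot make the worst-case failure probability tend to zero.
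\end{rem}

Under light tails, the cheapest way out of the ball is gradual. In the next example the iterates climb from $U=\ell$ to about $U=(R+\ell)/2$ and then descend to the boundary at almost no cost. The proof uses the change of measure of Freidlin and Wentzell \cite{FW}.

\begin{thm}\label{thm:lightlower}
Let $\alpha,\sigma,\gamma>0$ and $0<\ell<R$. There is a smooth $F$ on $\R^2$, independent of $\eta$, that satisfies $F(\theta_0)=\alpha\ell^2/4$, Assumption \ref{a:PL}, and Assumption \ref{a:smooth} for some $L$, with the following property. If $Z_k=\sqrt{\sigma F(\theta_k)}\,\xi_k$ with independent standard Gaussian vectors $\xi_k$, then
\[
\liminf_{\eta\to0}\ \eta\log\Pr(\Exit)\ge-\frac4\sigma\log\frac{R+\ell}{2\ell}-\gamma .
\]
\end{thm}

Thus the exponent in Theorem \ref{thm:light} is the best one that holds for all losses with given $\alpha$, $R$ and $F(\theta_0)$. We do not determine the best exponent for a prescribed value of $L$.

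\begin{proof}
For $\nu>0$ let $R'=R+\nu$ and $H_0(x)=\min\{\ell+x,\,R+2\nu-x\}$. Then $H_0>0$ on $[0,R']$ and
\[
\int_0^{R'}\frac{1+H_0'}{H_0}\,dx=2\log\frac{R+\ell+2\nu}{2\ell}.
\]
Convolving $H_0$ with a narrow even mollifier gives a smooth $H$ with $|H'|\le1$, $H(0)=\ell$ and $H>0$ on $[0,R']$. Choose first $\nu$, then the width of the mollifier, and then $\lambda-1>0$, so small that
\[
I:=\int_0^{R'}\frac{\lambda+H'}{H}\,dx\le2\log\frac{R+\ell}{2\ell}+\frac{\sigma\gamma}{2}.
\]
Let $\chi=(\lambda^2-H'^2)^{1/2}>0$. Since $\chi'$ is bounded, there is $y_0>0$ such that $(H'+\chi'y)^2+\chi^2\ge1$ whenever $|y|\le y_0$. Put
\[
u(x,y)=H(x)+\chi(x)y+y^3/y_0^2,\qquad F=\frac\alpha4u^2 .
\]
Then $|\nabla u|^2=(H'+\chi'y)^2+(\chi+3y^2/y_0^2)^2\ge1$ everywhere, so $F$ satisfies both assumptions. On the $x$-axis, $|\nabla u|=\lambda$.

Let $\phi(t)=(x(t),0)$, where $x(0)=0$ and $\dot x=|\nabla F(\phi)|=\alpha\lambda H(x)/2$. This curve reaches $(R',0)\notin B$ at a finite time $t_1$. Define $w=-(\dot\phi+\nabla F(\phi))/\sqrt{\sigma F(\phi)}$ on $[0,t_1]$. Since $|\dot\phi+\nabla F|^2=2\dot x\,(|\nabla F|+\partial_xF)$ along $\phi$,
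\[
\frac12\int_0^{t_1}|w|^2\,dt=\frac1\sigma\int_0^{R'}\frac{|\nabla F|+\partial_xF}{F}(x,0)\,dx=\frac{2I}{\sigma}.
\]
Let $n=\lfloor t_1/\eta\rfloor$, and let $\mathbb Q$ be the law under which $\xi_k$ has its mean shifted to $w(k\eta)$ for $k<n$. The relative entropy of $\mathbb Q$ with respect to $\Pr$ is
\[
\mathrm{KL}=\frac12\sum_{k<n}|w(k\eta)|^2=\frac{2I/\sigma+o(1)}{\eta}.
\]
Under $\mathbb Q$, the iteration is the Euler scheme for $\dot\theta=-\nabla F(\theta)-\sqrt{\sigma F(\theta)}\,w(t)$ plus a martingale. This equation has locally Lipschitz coefficients and is solved by $\phi$. Stopped at time $n$ or when $|\theta_k-\phi(k\eta)|>1$, the martingale has variance $O(\eta)$. The inequalities of Doob and Gronwall then show that $\max_{k\le n}|\theta_k-\phi(k\eta)|\to0$ in $\mathbb Q$-probability. Hence $\mathbb Q(\Exit)\to1$. The entropy inequality
\[
\mathbb Q(\Exit)\log\frac1{\Pr(\Exit)}\le\mathrm{KL}+\log2
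\]
now gives $\liminf_{\eta\to0}\eta\log\Pr(\Exit)\ge-2I/\sigma$, as required.
\end{proof}

\appendix
\section{Verification for deep neural networks}\label{app:nn}
We consider the networks of \cite{Cha}. Let $x_1,\dots,x_n$ be linearly independent inputs with real labels $y_1,\dots,y_n$, not all zero. For any depth $J\ge2$ and any hidden widths, set
\[
\varphi(x,\theta)=W_J\,s_{J-1}\big(\cdots W_2\,s_1(W_1x+b_1)+b_2\cdots\big)+b_J,\qquad
F(\theta)=\frac1n\sum_{i=1}^n\big(\varphi(x_i,\theta)-y_i\big)^2 .
\]
The activations $s_l$ are $C^2$ with $s_l(0)=0$ and $s_l'>0$. At the initialization $\theta_0$, the matrix $W_1$ and all biases are zero, $W_2,\dots,W_{J-1}$ are fixed matrices with positive entries, and $W_J=Aw$ for a fixed positive row vector $w$ and a scale $A\ge1$. Let $R$ be half of the smallest entry of $W_2,\dots,W_{J-1},w$. All parameters are trained, without constraint, by SGD with independent uniformly sampled mini-batches of any size.

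\begin{thm}
There are $A_0,c_0>0$, depending only on the data, the architecture and the fixed weights, such that the following holds for all $A\ge A_0$ and $\eta\le c_0/A^2$. With probability at least
\[
1-\Big(\frac{A_0}{2A}\Big)^{c_0/(\eta A^2)},
\]
SGD stays in $B(\theta_0,R)$ and converges linearly to a parameter with zero loss.
\end{thm}

\begin{proof}
Constants in this proof do not depend on $A$. The lower bound on the gradient is Chatterjee's, and we recall it. On $B$, the parameters other than $W_J$ range over a fixed compact set. The entries of $W_2,\dots,W_{J-1}$ are at least $R$, and those of $W_J$ are at least $AR$. The gradient of $\varphi(x_i,\cdot)$ with respect to the first row of $W_1$ is $q_ix_i$, where $q_i$ is a sum of products of these weights and of activation slopes. Hence $q_i\ge c_1A$ for some $c_1>0$. Let $e_i=\varphi(x_i,\theta)-y_i$, and let $\lambda_0>0$ be the least eigenvalue of the matrix $(x_i\cdot x_j/n)_{ij}$. Then
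\[
|\nabla F|^2\ge\Big|\frac2n\sum_ie_iq_ix_i\Big|^2\ge\alpha F\quad\text{on }B,\qquad \alpha=4\lambda_0c_1^2A^2 .
\]
Since $F(\theta_0)=\frac1n\sum_iy_i^2$, we have $\ell=C_1/A$ for a constant $C_1$.

On $B$, the functions $\varphi(x_i,\cdot)$ and their first two derivatives are $O(A)$. So the Hessian of $F$ is $O(A^2)$. Because $|e_i|\le\sqrt{nF}$, every sample gradient $2e_i\nabla\varphi(x_i,\theta)$ has norm $O(A\sqrt F)$. Thus Assumptions \ref{a:smooth} and \ref{a:light} hold with $L=\sigma=\bar\sigma=C_2A^2$. Take $A_0=\max\{1,8C_1/R\}$, so that Assumption \ref{a:PL} holds for $A\ge A_0$. For small $c_0$, Theorem \ref{thm:light} applies with $\gamma=1/4$ and gives $\Pr(\Exit)\le(4\ell/R)^{2/(\eta\sigma)}$. This implies the claim once $c_0\le2/C_2$.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:lemma}
\begin{proof}
We have $\theta'-\theta=-hua+\zeta$ and $1+|a|^2+2a\cdot b\ge|a+b|^2$. It is therefore enough to prove
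\[
U(\theta')\le\Gamma+\min\{16z^2/u,\,4z\},\qquad\text{where }\ \Gamma=u-\frac{hu}{2}(1+|a|^2)+a\cdot\zeta .
\]
By \eqref{abound} and $\kappa h\le1/4$, we have $\Gamma\ge\frac34u-z$.

If $z\ge u/4$, the minimum equals $4z$, and \eqref{descent} gives $U(\theta')\le\frac54u+z\le\Gamma+4z$.

Now let $z<u/4$. Then $\Gamma>0$, so we may assume $U(\theta')>0$. Put $r=hu$. Every point of $B(\theta',r)$ is within $r|a|+|\zeta|+r\le\frac34u$ of $\theta$, so $B(\theta',r)\subset B$. We first show that
\begin{equation}\label{ascent}
\max_{B(\theta',r)}U\ge U(\theta')+r ,
\end{equation}
by a variational argument that is standard in the theory of error bounds; see \cite{Iof}. For $\lambda\in(0,1)$, let $x$ maximize $U(x)-\lambda|x-\theta'|$ over $B(\theta',r)$. Then $U(x)\ge U(\theta')>0$. If $x$ were an interior point, maximality would force $|a(x)|\le\lambda$, contrary to \eqref{abound}. Hence $|x-\theta'|=r$ and $U(x)\ge U(\theta')+\lambda r$. Letting $\lambda\to1$ gives \eqref{ascent}.

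Next we bound the same maximum from above. A point of $B(\theta',r)$ has the form $x=\theta+\zeta+w$ with $|w+ra|\le r$. Expanding this constraint, we get
\[
2u\,a\cdot w\le hu^2(1-|a|^2)-\frac{|w|^2}{h}.
\]
Moreover $\kappa|\zeta+w|^2\le2z^2+2\kappa|w|^2$ and $2\kappa\le1/h$. Thus \eqref{descent} yields
\[
U(x)^2\le u^2+2u\,a\cdot\zeta+hu^2(1-|a|^2)+2z^2 .
\]
Since $U(x)\le(U(x)^2+u^2)/(2u)$, it follows that $U(x)\le\Gamma+r+z^2/u$. Together with \eqref{ascent}, this gives $U(\theta')\le\Gamma+z^2/u$. As the minimum equals $16z^2/u$ in this case, the proof is complete.
\end{proof}

\end{document}
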